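# A Short Proof of Efficiency of the NPMLE under Coarsening at Random and Uniform Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a random variable $X$ with law $F$ be observed through a coarsening at random. Assume uniform positivity: the conditional probability of seeing $X$ exactly, and the $F$-probability of any non-singleton set that is seen, are bounded away from zero. Van der Laan and Gill proved that the NPMLE supported on the data is then efficient, under further Glivenko–Cantelli, Donsker, and variation or continuity conditions. We give a short proof of their theorem by writing the self-consistency equation in terms of a bounded skew-symmetric kernel. The proof also removes the further conditions: under uniform positivity, the estimator is supremum-norm efficient over a class of sets if and only if that class is $F$-Donsker.

## 1 Introduction.

Let $X$ have an unknown law $F$ on a measurable space $\mathcal X$, and let $Y$ be a random set containing $X$. Of $n$ i.i.d. pairs $(X_i,Y_i)$, the statistician sees only the $Y_i$. Write $P$ for the law of $Y$, $P_n$ for the empirical law of the data, and $G(dy\mid x)$ for the law of $Y$ given $X=x$.

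We adopt the usual measurability conventions: $G(\cdot\mid x)$ is a Markov kernel concentrated on $\{y:x\in y\}$, the indicator $1_y(x)$ is jointly measurable, and the singletons form a measurable copy of $\mathcal X$. A singleton observation $\{x\}$ is identified with $x$, is called *exact*, and has $\Delta=1$. All other observations are *incomplete* and have $\Delta=0$. Throughout, the coarsening is *at random* (Heitjan and Rubin [4], Gill, van der Laan and Robins [2]): for all $x,x'$,

$$G(dy\mid x)=G(dy\mid x')\quad\text{on }\{y:x\in y,\ x'\in y\}.\tag{1}$$

Put $\pi(x)=G(\Delta=1\mid x)$. Uniform positivity is the following condition.

**Assumption 1.** There are $\delta>0$ and a measurable set $K$ with $F(K)=1$ such that $\pi>\delta$ on $K$, and $F(Y)>\delta$ almost surely on $\{\Delta=0\}$.

The estimator is that of van der Laan and Gill [6]. Choose a finite set $S$ that meets every $Y_i$, such that each point of $S$ is the only point of $S$ in some $Y_i$. In particular, $S$ contains all exact observations. The NPMLE $F_n$ maximizes $\sum_i\log Q(Y_i)$ over the probability measures $Q$ on $S$. A maximizer exists by compactness. It charges every point of $S$, since otherwise the criterion is $-\infty$. Our results hold for any choice of $S$.

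The main theorem of [6] states that $F_n$ is efficient in supremum norm, in one version for $\mathcal X=\mathbb R^d$ and one for general $\mathcal X$. Its proof starts from the identity of van der Laan [5], which writes the estimation error as the empirical process evaluated at the *estimated* efficient influence function. The work lies in controlling that random function. The inverse information operator at $F_n$ is bounded uniformly in $n$, first in supremum norm and then in sectional variation norm. The influence function is then placed in a Donsker class and shown to depend continuously on $F_n$. These steps require assumptions on the observable sets and on $G$. Related models, combining direct and indirect observations, were treated by Bickel and Ritov [1] and van der Vaart [12].

Our aim is to prove efficiency without any of these steps. We attach a weight $w_i$ to each observation in such a way that the likelihood equations involve one fixed skew-symmetric kernel. Multiplying the equations by $w_i-1$ and summing cancels the quadratic term in the kernel and gives $\sum_i(w_i-1)^2=O_P(1)$. Multiplying them by the *true* influence function gives the efficient expansion, with an explicit bilinear remainder that a second-moment bound controls. No preliminary consistency proof is needed, and the shape of the observed sets plays no role.

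Several ingredients come from elsewhere. Working in an empirical $L^2$ norm to avoid entropy conditions on a bounded kernel is the method of Rigollet and Stromme [8] and González-Sanz and Hundrieser [3] in entropic optimal transport. Our bound on the weights resembles Owen's bound on the multiplier in empirical likelihood [7]. The comparison with inverse probability weighting follows Robins and Rotnitzky [9]. Finite-rank approximation is the classical device for degenerate U-statistics (see Serfling [10]). The contribution here is the skew-symmetric form of the self-consistency equation and the proof built on it.

Section 2 derives that form, section 3 states the theorems, and section 4 proves them. Section 5 gives two examples. The appendix recovers an auxiliary criterion that is part of the general theorem of [6]. No result of [5] or [6] is assumed.

## 2 The self-consistency equation in skew-symmetric form.

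We write $\mu v=\int v\,d\mu$. Let $P_Q$ be the law of $Y$ when $X$ has law $Q$. Fix $x$ and a measurable collection $B$ of sets containing $x$. By (1), $G(B\mid x')=\int_B1_y(x')\,G(dy\mid x)$ for every $x'$. Integration over $x'$ gives the familiar factorization

$$1_y(x)\,P_Q(dy)=Q(y)\,G(dy\mid x).\tag{2}$$

Let Assumption 1 hold. Let $\mathcal Z$ consist of the incomplete $y$ with $F(y)>\delta$, together with those $x\in K$ for which $G(\cdot\mid x)$ gives no mass to the remaining incomplete sets. Then $P(\mathcal Z)=1$, and we take $\mathcal Z$ as the sample space. The letters $x$, $y$, $z$ will denote exact, incomplete and arbitrary elements of $\mathcal Z$.

Define a kernel on $\mathcal Z^2$ by

$$k(x,y)=-k(y,x)=\frac{1_y(x)}{\pi(x)F(y)},$$

with $k=0$ on pairs of the same type. It is skew-symmetric and $|k|\le\delta^{-2}$. Let $Tv(z)=\int k(z,z')v(z')\,P(dz')$. From (2) and $P(dx)=\pi(x)F(dx)$ we get

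$$Tv(x)=\frac1{\pi(x)}\int_{\Delta=0}v(y)\,G(dy\mid x),\qquad Tv(y)=-\frac1{F(y)}\int_y v(x)\,F(dx).\tag{3}$$

In particular, reading $\Delta/\pi$ as $0$ at incomplete observations,

$$1+\int k(z,z')\,P(dz')=\frac{\Delta}{\pi}(z).\tag{4}$$

The NPMLE satisfies an empirical version of (4). Its Lagrange conditions are the self-consistency equations of Turnbull [11]:

$$\frac{P_n\{x\}}{F_n\{x\}}+\int_{\Delta=0}\frac{1_y(x)}{F_n(y)}\,P_n(dy)=1,\qquad x\in S.\tag{5}$$

The multiplier on the right is $1$, as one sees by multiplying by $F_n\{x\}$ and summing over $S$.

**Lemma 2.1** *Let Assumption 1 hold, and suppose that each incomplete $Y_i$ contains an exact observation. Then $S$ is the set of exact observations. Define positive weights at the sample points by*

$$w(x)=\frac{\pi(x)F_n\{x\}}{P_n\{x\}},\qquad w(y)=\frac{F(y)}{F_n(y)},$$

*and put $W(dz)=w(z)P_n(dz)$, $D=W-P$ and $r(z)=\int k(z,z')\,D(dz')$. Then at every sample point $z$,*

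$$1-\frac1{w(z)}=r(z).\tag{6}$$

**Proof.** Every $Y_i$ contains an exact observation, so no other point can be the only point of $S$ in a $Y_i$. This identifies $S$ and shows that $W(dx)=\pi(x)F_n(dx)$. We claim that at the sample points

$$\frac1{w(z)}+\int k(z,z')\,W(dz')=\frac\Delta\pi(z).$$

For $z=x$ this is (5) divided by $\pi(x)$. For $z=y$ the integral equals $-F_n(y)/F(y)=-1/w(y)$. Subtracting (4) gives (6). $\square$

## 3 Theorems.

### 3.1 The efficient influence function.

We recall the objects in terms of which efficiency is defined. Their construction is the one in [6], and we include the argument. Let Assumption 1 hold, and let $Q$ be either $F$ or a law with finite support in $K$. The score operator is

$$A_Qh(x)=h(x),\qquad A_Qh(y)=\frac1{Q(y)}\int_yh\,dQ,$$

with $0/0=0$. The information operator is

$$I_Qh(x)=\int A_Qh\;dG(\cdot\mid x)=\pi(x)h(x)+B_Qh(x),$$

where $B_Qh(x)=\int_{\Delta=0}A_Qh(y)\,G(dy\mid x)$.

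For either kind of $Q$, the event $\{\Delta=0,\ Q(Y)=0\}$ is $P_Q$-null. Hence (2) shows that $A_Qh(Y)=E_Q(h(X)\mid Y)$, and $I_Q=A_Q^{\top}A_Q$ on $L^2(Q)$. Since

$$Q(hI_Qh)=P_Q(A_Qh)^2\ge Q(\pi h^2)\ge\delta\,Qh^2,$$

this self-adjoint operator has an inverse of norm at most $1/\delta$.

The function $B_Qh$ depends only on the class of $h$ in $L^2(Q)$, and it is bounded. Boundedness is clear when $Q$ has finite support, and for $Q=F$ equation (2) gives the bound $\|h\|_{L^2(F)}/\delta$. So for bounded $f$, replacing the $L^2(Q)$ solution $h$ of $I_Qh=f$ by $(f-B_Qh)/\pi$ produces the unique version that solves the equation at every point of $K$. We denote this bounded version by $I_Q^{-1}f$ and set it equal to $0$ off $K$.

For measurable $E$ define $\tilde I(Q,E)=A_QI_Q^{-1}(1_E-Q(E))$. By construction,

$$\int\tilde I(Q,E)\;dG(\cdot\mid x)=1_E(x)-Q(E),\qquad x\in K.\tag{7}$$

The function $\tilde I(F,E)$ is the efficient influence function of $F(E)$. Indeed, it lies in the range of $A_F$, and by (7) it has mean zero and inner product $\int_Eb\,dF$ with every score $A_Fb$, $Fb=0$.

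Put $\mathbb G_n=\sqrt n(P_n-P)$. As in [6], $F_n$ is called *$\mathcal E$-supremum-norm efficient* if $\{\tilde I(F,E):E\in\mathcal E\}$ is $P$-Donsker and

$$\sup_{E\in\mathcal E}\big|\sqrt n\,(F_n-F)(E)-\mathbb G_n\tilde I(F,E)\big|=o_P(1).\tag{8}$$

Probabilities and expectations are outer where necessary. Both conditional laws, of $Y$ given $X$ and of $X$ given $Y$, are kernels, so a measurable majorant can be integrated over either coordinate. We may therefore regard functions of $X$ or of $Y$ as functions of the pair without affecting the Donsker property.

### 3.2 Efficiency when $X$ is a vector.

**Theorem 3.1** *Let $\mathcal X=\mathbb R^d$ and $\mathcal E=\{(-\infty,t]:t\in\mathbb R^d\}$. Under (1) and Assumption 1, $F_n$ is $\mathcal E$-supremum-norm efficient.*

Theorem 3.1 of [6] reaches this conclusion under two more hypotheses. Its Assumption 2 asks that the incomplete sets form a Glivenko–Cantelli class for the subdistribution of the exact observations. Its Assumption 3\* consists of two sectional variation bounds and a Donsker condition.

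### 3.3 Efficiency on a general sample space.

**Theorem 3.2** *Suppose that (1) and Assumption 1 hold, and let $\mathcal E$ be a class of measurable sets.*

*(i) If $\mathcal E$ is $F$-Donsker, then $F_n$ is $\mathcal E$-supremum-norm efficient. In particular, $\sup_{E\in\mathcal E}|F_n(E)-F(E)|=O_P(n^{-1/2})$.*

*(ii) With probability tending to one, $S\subset K$. Whenever $S\subset K$, for every measurable $E$,*

$$F_n(E)-F(E)=(P_n-P)\tilde I(F_n,E).\tag{9}$$

*(iii) Each of the following conditions implies that $\mathcal E$ is $F$-Donsker:*

- *(a) $F_n$ is $\mathcal E$-supremum-norm efficient;*
- *(b) with probability tending to one, $\{\tilde I(F_n,E):E\in\mathcal E\}$ lies in a fixed $P$-Donsker class.*

Condition (b) is Assumption 3 of [6]. Parts (i) and (iii) therefore give the efficiency and the rate in Theorem 3.2 of [6], without its Assumption 2 or its continuity condition, Assumption 4. Part (ii) is the identity asserted in both theorems of [6]. The identity is not used in proving efficiency.

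## 4 Proof of the theorems.

Besides Hoeffding's inequality, we use the following general facts from van der Vaart and Wellner [13].

- **(F1)** The lower orthants in $\mathbb R^d$ are Donsker for every law (section 2.5).
- **(F2)** Subclasses, pairwise sums and pairwise products of uniformly bounded Donsker classes are Donsker (section 2.10).
- **(F3)** Bounded i.i.d. vectors in a separable Hilbert space obey the central limit theorem (section 1.8).
- **(F4)** A Donsker class is totally bounded for the standard deviation semimetric $\rho$, and
$$\lim_{\eta\downarrow0}\limsup_n E\sup_{\rho(g,g')<\eta}|\mathbb G_n(g-g')|=0.$$
Conversely, a uniformly bounded class having these two properties for some semimetric is Donsker (Corollary 2.3.12 and section 1.5).

Fact (F4) is needed only for part (iii).

### 4.1 Outline of the efficiency proof.

By (F1), Theorem 3.1 is a case of Theorem 3.2(i). So let $\mathcal E$ be $F$-Donsker, and put

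$$g_E=\tilde I(F,E),\qquad \phi_E=\frac\Delta\pi\,(1_E-F(E)).$$

The next three subsections prove the following statements.

1. With probability tending to one Lemma 2.1 applies, and $\sum_i(w(Y_i)-1)^2=O_P(1)$ (Lemma 4.1).
2. We have $g_E+Tg_E=\phi_E$, and $\{g_E:E\in\mathcal E\}$ is a uniformly bounded Donsker class (Lemma 4.2).
3. Over any uniformly bounded Donsker class, $\sup_g|D(gr)|=o_P(n^{-1/2})$ (Lemma 4.3).

To combine them, multiply (6) by a bounded function $g$ and integrate against $W=P+D$. The left side becomes $(W-P_n)g=Dg-(P_n-P)g$. The right side becomes $P(gr)+D(gr)$, and $P(gr)=-D(Tg)$ by Fubini's theorem and skew-symmetry. Thus

$$D(g+Tg)=(P_n-P)g+D(gr).$$

On exact observations $D(dx)=\pi(x)(F_n-F)(dx)$, so $D\phi_E=F_n(E)-F(E)$. Taking $g=g_E$, we obtain the exact expansion

$$F_n(E)-F(E)=(P_n-P)g_E+D(g_Er).\tag{10}$$

Statements 2 and 3 now give (8) and the required Donsker property. This proves part (i), given the three lemmas. Parts (ii) and (iii) are proved in subsection 4.5.

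### 4.2 The weights.

For a bounded measurable kernel $c$ on $\mathcal Z^2$, let $\|c\|_2$ be its norm in $L^2(P\otimes P)$, and define $s_c\ge0$ by

$$s_c(z)^2=\big(\mathbb G_nc(z,\cdot)\big)^2+P_n\big(c(z,\cdot)^2\big).$$

For fixed $z$ the expectation of $s_c(z)^2$ is at most $2P(c(z,\cdot)^2)$. For $z=Y_i$ the same computation applies conditionally on $Y_i$, except that the $i$th summands contribute at most $5\|c\|_\infty^2/n$. Hence

$$E\,Ps_c^2\le2\|c\|_2^2,\qquad E\,P_ns_c^2\le2\|c\|_2^2+5\|c\|_\infty^2/n.\tag{11}$$

**Lemma 4.1** *There are events $\Omega_n$, of probability tending to one, on which each incomplete $Y_i$ contains an exact observation and $\sum_{i=1}^n(w(Y_i)-1)^2=O_P(1)$.*

**Proof.** Put $a_i=(P_n-P)k(Y_i,\cdot)$ and $\Omega_n=\{\max_i|a_i|\le1/2\}$. Given $Y_i$, the variable $na_i$ is a sum of $n-1$ independent centred terms and one constant, all bounded by $2\delta^{-2}$. By Hoeffding's inequality, $\Pr(\Omega_n^c)\le2n\exp(-n\delta^4/128)$ for $n\ge8\delta^{-2}$.

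If an incomplete $Y_i$ contains no exact observation, then $P_nk(Y_i,\cdot)=0$, while $Pk(Y_i,\cdot)=-1$ by (4). Then $a_i=1$, which is impossible on $\Omega_n$.

On $\Omega_n$ write $w_i=w(Y_i)$ and $u_i=w_i-1$. Equation (6) reads

$$\frac{u_i}{w_i}=a_i+\frac1n\sum_jk(Y_i,Y_j)\,u_j.$$

Multiply by $u_i$ and sum over $i$. The double sum vanishes by skew-symmetry, leaving

$$\chi:=\sum_i\frac{u_i^2}{w_i}=\sum_iu_ia_i.$$

By the Cauchy–Schwarz inequality, $\chi^2\le\chi\sum_iw_ia_i^2$. Also $w_i\le2+u_i^2/w_i$, because $u_i^2/w_i=w_i-2+1/w_i$. Therefore

$$\chi\le\sum_iw_ia_i^2\le2\sum_ia_i^2+\chi/4.$$

By (11), $\sum_ia_i^2\le P_ns_k^2=O_P(1)$, so $\chi=O_P(1)$. Finally, $\sum_iu_i^2\le\chi\max_iw_i\le\chi(2+\chi)$. $\square$

Off $\Omega_n$ we set $w=1$, so that $W$, $D$ and $r$ are always defined.

### 4.3 The influence functions.

**Lemma 4.2** *On $\mathcal Z$ we have $g_E+Tg_E=\phi_E$ and $|g_E|\le\delta^{-1}+\delta^{-3}$. If $\mathcal E$ is $F$-Donsker, then $\{g_E:E\in\mathcal E\}$ is $P$-Donsker.*

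**Proof.** If $g=A_Fh$, then by (3) the function $g+Tg$ vanishes at incomplete observations and equals $I_Fh/\pi$ at exact ones. This gives the equation.

Skew-symmetry gives $P(g_ETg_E)=0$. Hence $Pg_E^2=P(g_E\phi_E)$, and so $\|g_E\|_{L^2(P)}\le\delta^{-1}$. It follows that $|Tg_E|\le\delta^{-3}$, which proves the bound.

The class $\{\phi_E\}$ is Donsker by (F2), since $\Delta/\pi$ is a fixed bounded function. Next,

$$\mathbb G_n(Tg_E)=\langle g_E,Z_n\rangle_{L^2(P)},$$

where $Z_n$ is the centred and normalized sum of the bounded i.i.d. vectors $k(Y_i,\cdot)$. These vectors lie in a separable subspace of $L^2(P)$, because $k$ is measurable for the product of some countably generated sub-$\sigma$-field with itself. By (F3), $Z_n$ converges in law to a tight Gaussian limit. The map $Z\mapsto(\langle g_E,Z\rangle)_{E\in\mathcal E}$ is continuous from $L^2(P)$ into $\ell^\infty(\mathcal E)$, so $\{Tg_E\}$ is Donsker. Now apply (F2) to $g_E=\phi_E-Tg_E$. $\square$

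### 4.4 The remainder.

**Lemma 4.3** *If $\mathcal G$ is a $P$-Donsker class of functions bounded by a constant $M$, then $\sup_{g\in\mathcal G}|D(gr)|=o_P(n^{-1/2})$.*

**Proof.** Let $N=\big(1+\sum_i(w(Y_i)-1)^2\big)^{1/2}$, which is $O_P(1)$ by Lemma 4.1. For bounded $v$ we have $Dv=(P_n-P)v+P_n((w-1)v)$. Two applications of the Cauchy–Schwarz inequality give

$$\sqrt n\,|Dv|\le N\big((\mathbb G_nv)^2+P_nv^2\big)^{1/2}.\tag{12}$$

For a bounded kernel $c$ put

$$R(c)=\sup_{g\in\mathcal G}\Big|\iint g(z)\,c(z,z')\,D(dz')\,D(dz)\Big|.$$

This is subadditive in $c$, and the quantity to be bounded is $R(k)$.

If $c(z,z')=\alpha(z)\beta(z')$ with $\alpha$ and $\beta$ bounded, then $R(c)=\sup_g|D(g\alpha)|\,|D\beta|$. By (12) and (F2), this is $O_P(1/n)$.

For arbitrary bounded $c$, apply (12) to $v=c(z,\cdot)$ and use $|D|\le W+P\le(1+N)(P_n+P)$. This gives

$$\sqrt n\,R(c)\le MN(1+N)\,(P_n+P)s_c.$$

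By (11), $\limsup_nE(P_n+P)s_c\le3\|c\|_2$.

Linear combinations of indicators of measurable rectangles are dense in $L^2(P\otimes P)$. So $k$ is a finite sum of bounded product kernels plus a bounded kernel $c$ with $\|c\|_2$ as small as we wish. For $\epsilon,L>0$, the two bounds above and Markov's inequality give

$$\limsup_n\Pr\big(\sqrt nR(k)>2\epsilon\big)\le\limsup_n\Pr(N>L)+\frac{3ML(1+L)}{\epsilon}\,\|c\|_2.$$

Let $\|c\|_2\to0$ and then $L\to\infty$. $\square$

This completes the proofs of Theorem 3.1 and Theorem 3.2(i).

### 4.5 The identity and the converse.

**Proof of Theorem 3.2(ii).** On $\Omega_n$ the set $S$ consists of exact observations, which lie in $K$ almost surely.

Now suppose only that $S\subset K$, and let $h=I_{F_n}^{-1}(1_E-F_n(E))$. Multiply (5) by $h(x)F_n\{x\}$ and sum over $S$. This gives $P_n\tilde I(F_n,E)=F_nh$. The operator $I_{F_n}$ is a composition of conditional expectations, so $F_nh=F_n(I_{F_n}h)=0$. On the other hand, integrating (7) against $F$ gives $P\tilde I(F_n,E)=F(E)-F_n(E)$. Subtraction yields (9). $\square$

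**Proof of Theorem 3.2(iii).** In both cases there is a nonrandom $Q$, of the kind allowed in subsection 3.1, for which the functions $\psi_E=\tilde I(Q,E)$ form a $P$-Donsker class. In case (a) take $Q=F$. In case (b) take one realization of $F_n$ for which the stated inclusion holds and $S\subset K$. Such a realization exists for large $n$ by part (ii).

Let $\nu_n(E)=n^{-1/2}\sum_i(1_E(X_i)-F(E))$. By (7), if all $X_i$ lie in $K$, then simultaneously for all $E$,

$$\nu_n(E)=\int\mathbb G_n\psi_E\;\prod_iG(dy_i\mid X_i).$$

Let $\rho(E,E')$ be the standard deviation of $\psi_E-\psi_{E'}$. Integrating a measurable majorant against the same product kernel gives

$$E\sup_{\rho(E,E')<\eta}|\nu_n(E)-\nu_n(E')|\le E\sup_{\rho(E,E')<\eta}|\mathbb G_n(\psi_E-\psi_{E'})|.$$

By (F4), $(\mathcal E,\rho)$ is totally bounded and the right side tends to zero as $n\to\infty$ and then $\eta\downarrow0$. The converse half of (F4) shows that $\mathcal E$ is $F$-Donsker. $\square$

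## 5 Examples.

For the four models in section 5 of [6], only (1) and Assumption 1 now have to be checked. The following examples illustrate the wider scope of the result.

**Example 5.1 Censoring by a window of arbitrary shape.**

*Model.* Let $X\in\mathbb R^d$, and let $C$ be an independent random set with jointly measurable indicator. We see $X$ if $X\in C$, and the complement $C^c$ otherwise. On the incomplete sets containing $x$, the measure $G(\cdot\mid x)$ agrees with the law of $C^c$, so (1) holds.

*Assumption 1.* It suffices that $\Pr(x\in C)>\delta$ for $F$-almost every $x$, and that almost surely $F(C^c)$ is either zero or greater than $\delta$.

Under these two conditions Theorem 3.1 applies, whatever the shape of $C$. Example 5.3 of [6] is the case of rectangles in the plane.

**Example 5.2 Observing one binary digit.**

*Model.* Let $X$ be uniform on $[0,1)$. An independent fair coin decides whether we see $X$, or only an index $J$ and the $J$th binary digit of $X$. The index is independent of $X$ and the coin, and takes every positive integer value with positive probability. Condition (1) holds.

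*Assumption 1.* Here $\pi=1/2$ and every incomplete set has $F$-probability $1/2$. So Theorem 3.1 applies.

Assumption 2 of [6] fails in this model. For each $n$ there is almost surely a position $j$ at which $X_1,\dots,X_n$ all have digit $0$. The set of points with $j$th digit $1$ then contains no exact observation. Yet the subdistribution of the exact observations gives it mass $1/4$, and it occurs as a value of $Y$ with positive probability.

## Appendix A: The sufficient condition for Assumption 3.

Theorem 3.2 of [6] ends with a criterion for its Assumption 3, our condition (b). The criterion is no longer needed for efficiency, but it follows quickly from Lemma 4.1.

We ignore the null set outside $\mathcal Z$. Let $\mathcal C$ be the collection of possible incomplete observations, and let $\mathcal F(\gamma)=\{Q:\inf_{y\in\mathcal C}Q(y)>\gamma\}$. Fix any $\gamma>0$ with $F\in\mathcal F(\gamma)$. Every $\gamma<\delta$ qualifies. Reading $\pi^{-1}$ as $0$ off $K$, define the uniformly bounded class

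$$\mathcal H=\Big\{A_Q\big[\pi^{-1}(1_E-B_Qb)\big]:Q\in\mathcal F(\gamma),\ \|b\|_\infty<1,\ E\in\mathcal E\Big\}.$$

**Lemma A.1** *Suppose that (1) and Assumption 1 hold, that $\{\Delta1_y(X):y\in\mathcal C\}$ is Glivenko–Cantelli (Assumption 2 of [6]), and that $\mathcal H$ is $P$-Donsker. Then condition (b) holds.*

**Proof.** A uniformly bounded Glivenko–Cantelli class remains so after multiplication by a fixed bounded measurable function (van der Vaart and Wellner [14]). Hence the functions $v_y=\Delta1_y(X)/\pi(X)$ form such a class. On $\Omega_n$, Lemma 4.1 gives

$$\sup_{y\in\mathcal C}|F_n(y)-F(y)|=\sup_y|Dv_y|\le\sup_y|(P_n-P)v_y|+\delta^{-1}P_n|w-1|=o_P(1).$$

So with probability tending to one, $Q=F_n$ is supported in $K$ and belongs to $\mathcal F(\gamma)$.

For such $Q$ let $h=I_Q^{-1}1_E$. Then $\|h\|_{L^2(Q)}\le1/\delta$, so $|B_Qh|\le1/(\delta\gamma)$. Hence $|h|<M$ for a constant $M$ depending only on $\delta$ and $\gamma$. Moreover,

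$$h=M\pi^{-1}\big(1_E-B_Q(h/M)\big)-(M-1)\pi^{-1}1_E.$$

Since $Q(y)>0$ on $\mathcal C$, both $A_Q$ and $I_Q$ preserve constants. Thus $\tilde I(Q,E)=A_Qh-Q(E)$ lies in $M\mathcal H-(M-1)\mathcal H+[-1,0]$, which is Donsker by (F2). $\square$
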